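\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Da}{\overset{\alpha}{D}}
\newcommand{\KL}{\overset{-1}{D}}
\newcommand{\ED}{\overset{\alpha}{E\!D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Constant $\alpha$-divergence risk of the maximum likelihood estimator without a transitive group, and inequivalent models of equal difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena measured the difficulty of a parametric model by the $\alpha$-divergence risk of the maximum likelihood estimator. He expanded this risk in geometrical terms and showed that a transitive group of symmetries makes it constant. We show that neither result can be inverted, even when the risk is known exactly for all $\alpha$ and all sample sizes $n$. We construct a curved exponential family on a compact connected $21$-dimensional manifold whose only nontrivial symmetry, global or local, is a change of sign, but in which the distribution of the loss is free of the parameter. We also give two models with the same risks whose parameter spaces are not homotopy equivalent, and a continuum of inequivalent nine-parameter regular exponential families with the same risks for all $n\ge2$. For a normal mean (with identity covariance) restricted to a closed connected hypersurface of the unit sphere, we prove that the risk is constant for all $\alpha$ and $n$ if and only if the hypersurface is isoparametric.
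\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62B11; Secondary 62F10, 53C40

\section{Introduction}
Sheena \cite{Sheena} uses the $\alpha$-divergence risk of the maximum likelihood estimator (m.l.e.) to compare the points of one model, and to compare one model with another. It is natural to ask what a tie in these comparisons means.\\
1. If all points of a model have the same risk, are they related by symmetries?\\
2. If two models have the same risk, are they the same model?

Lemma 1 of \cite{Sheena} says that points related by a symmetry have the same risk, so the first question asks for its converse. Theorem 1 of \cite{Sheena} writes the $n^{-2}$ term of the risk through a few scalar invariants of the model. Further terms bring in further invariants, and each term can be split according to the powers of $\alpha$. One may therefore hope that both answers become positive when the expansion is carried far enough.

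We show that both answers are negative, even if the expansion is replaced by the exact joint distribution of all the $\alpha$-divergences at each sample size.
\begin{itemize}
\item There is a curved exponential family of dimension $21$ in which this distribution is free of the parameter, although the only divergence preserving maps, even on small open sets, are $\theta\mapsto\pm\theta$. Examples without a transitive group exist in every dimension $p\ge8$ (Theorem \ref{th:cliff} and Corollary \ref{co:rigid}).
\item A transformation model on $Sp(2)$ shares this distribution with a model on $S^7\times S^3$ that has no transitive group (Corollary \ref{co:twins}).
\item A continuum of inequivalent regular exponential families of dimension nine share this distribution for every $n\ge2$ (Theorem \ref{th:deform}).
\end{itemize}
In the $21$-dimensional model and in the second pair, the m.l.e.\ is exactly minimax for Kullback--Leibler loss among estimators with values in the model. Thus the ties are not caused by a poor choice of estimator.

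We also find the condition that replaces symmetry in one natural class. Let a normal mean be restricted to a closed connected hypersurface of dimension $p$ in the unit sphere. If the terms of the risk up to $n^{-6p}$ are constant for every $\alpha$, then the hypersurface is isoparametric, and this in turn makes the exact risk constant (Theorem \ref{th:iso}). By the classification of such hypersurfaces, the converse of Sheena's lemma holds in this class for $p\le13$ and fails for $p=14$.

The passage from a group to invariant quantities is classical; see \cite{BBJJ} for exponential families, and \cite{NO,Cheng} for recent treatments of divergences and statistical manifolds. In the other direction, the closest result we know concerns the inverse Gaussian distribution with known shape. Its Kullback--Leibler loss is a multiple of a $\chi^2$ variable \cite{Shuster}. This does not extend to all $\alpha$: Corollary 1 of \cite{Sheena} shows that its Hellinger risk is not constant. We know of no earlier connected model that is not locally homogeneous and has constant risk for every $\alpha$ and $n$.

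The geometrical material is borrowed. The manifolds in Theorem \ref{th:cliff} are focal manifolds of Ferus, Karcher and M\"unzner \cite{FKM} and leaves of Radeschi's foliations \cite{Radeschi}; their topology was studied by Wang \cite{Wang}. They are also Stiefel manifolds of Jordan algebras. Their polar coordinates and the radial nature of their Fourier transforms, which we reprove in Lemmas \ref{le:polar} and \ref{le:law}(a), come from Faraut and Travaglini \cite{FT}. That averaging over leaves can replace averaging over a group is a theme of Lytchak and Radeschi \cite{LR}, and Savo \cite{Savo} characterized isoparametric tubes by a property of heat flow. The covariance matrices we use appear in Jensen \cite{Jensen}. Theorem \ref{th:deform} was suggested by the continuous families of homogeneous cones in Vinberg's theory \cite{Vinberg} and by isospectral deformations \cite{GW}. Our contribution is the construction of the models, in particular of a carrier density that destroys the symmetry while keeping the loss parameter-free, and the theorems on their risks.

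We now fix the framework. A model is a family of positive densities $f(x;\theta)$, where $\theta$ runs over a connected manifold of dimension $p$. Put
$$
\alpha'\triangleq\frac{1-\alpha}{2},\qquad \tau\triangleq\alpha'(1-\alpha')=\frac{1-\alpha^2}{4}.
$$
For $\alpha\ne\pm1$,
$$
\Da[\theta_1:\theta_2]\triangleq\frac1\tau\Bigl\{1-\int f^{\alpha'}(x;\theta_1)f^{1-\alpha'}(x;\theta_2)\,dx\Bigr\},
$$
while $\KL[\theta_1:\theta_2]=\overset{1}{D}[\theta_2:\theta_1]=E_{\theta_1}[\log f(X;\theta_1)-\log f(X;\theta_2)]$. Let $\hat\theta$ be the m.l.e.\ from $n$ independent observations. We call the random function $\alpha\mapsto\Da[\hat\theta:\theta]$ the \textit{loss curve}. Its expectation under $\theta$ is the risk $\ED(\theta)$. A model is \textit{pivotal} if, for every $n$, the distribution of the loss curve does not depend on $\theta$.

A map $G$ between sets of parameters is \textit{divergence preserving} if $\Da[G\theta_1:G\theta_2]=\Da[\theta_1:\theta_2]$ for all $\alpha,\theta_1,\theta_2$. Two models are \textit{equivalent} if there is such a bijection between them. The symmetries in Lemma 1 of \cite{Sheena} are divergence preserving, as are changes of parameter and reductions by sufficiency. Our statements of non-existence therefore cover all of these.

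In \cite{Sheena} the parameter space is an open subset of $\R^p$. Our compact models take this form after a closed null set (a cut locus) is deleted, which almost surely does not affect the m.l.e. Such a deletion could also spoil the group of a transformation model in a trivial way. This is why we exclude local symmetries as well as global ones.

Section 2 contains the two general theorems and Section 3 the examples. Appendix 1 collects the preliminary facts, and Appendix 2 gives the remaining proofs. Throughout, $\ip{\cdot}{\cdot}$ and $|\cdot|$ are the Euclidean inner product and norm.

\section{Models with Constant Risk}
\subsection{Models built from anticommuting matrices}
Let $P_1,\dots,P_k$ be symmetric $N\times N$ matrices such that
\begin{equation}\label{cliff}
P_iP_j+P_jP_i=2\delta_{ij}I,\qquad 2\le k<N/2.
\end{equation}
Put $P_0\triangleq I$, $q_i(x)\triangleq\ip{P_ix}{x}$ and $q\triangleq(q_0,\dots,q_k)$. The parameter space is
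$$
M\triangleq\{\theta\in\R^N\mid q(\theta)=(1,0,\dots,0)\}.
$$
It is a compact connected real analytic manifold of dimension $p=N-k-1$ (Lemma \ref{le:polar} in Appendix 1).

Fix $\epsilon=(\epsilon_1,\dots,\epsilon_k)\in[0,1/2)^k$. Let $\Sigma$ be an unobserved random matrix which, for each $i=1,\dots,k$, equals $I+2\epsilon_iP_i$ with probability $1/(3k)$ and $I-\epsilon_iP_i$ with probability $2/(3k)$. We consider the model
\begin{equation}\label{model}
X\mid\Sigma\ \sim\ N(\Sigma\theta,\Sigma),\qquad\theta\in M.
\end{equation}
For $\epsilon=0$ it is just $N(\theta,I)$. Since $\ip{\Sigma\theta}{\theta}=1$ on $M$, the density of $X$ is
\begin{equation}\label{dens}
f(x;\theta)=\exp\bigl(\ip{\theta}{x}-\tfrac12\bigr)\,w(x),
\end{equation}
where $w$ is the mixture of the densities of $N(0,\Sigma)$. So \eqref{model} is a curved exponential family. With $\varphi(t)\triangleq(e^{2t}+2e^{-t})/3$ we have
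$$
\int e^{\ip{\xi}{x}}w(x)\,dx=e^{q_0(\xi)/2}\,\frac1k\sum_{i=1}^k\varphi\bigl(\epsilon_iq_i(\xi)/2\bigr).
$$
Write $r_i\triangleq\ip{P_i\theta_1}{\theta_2}$ for $0\le i\le k$. The point $\xi=\alpha'\theta_1+(1-\alpha')\theta_2$ has $q_0(\xi)=1-2\tau(1-r_0)$ and $q_i(\xi)=2\tau r_i$ for $i\geq1$. Using also $E_\theta[X]=\theta$, we obtain
\begin{equation}\label{div}
\Da[\theta_1:\theta_2]=
\begin{cases}
\dfrac1\tau\Bigl\{1-e^{-\tau(1-r_0)}\,\dfrac1k\displaystyle\sum_{i=1}^k\varphi(\tau\epsilon_ir_i)\Bigr\},&\alpha\ne\pm1,\\[3mm]
1-r_0,&\alpha=\pm1.
\end{cases}
\end{equation}

Next we find the m.l.e. For $b=(b_0,b')\in\R\times\R^k$ let
$$
B(b)\triangleq\sum_{i=0}^kb_iP_i,\qquad\mathcal C\triangleq\{b\mid b_0>|b'|\}.
$$
The eigenvalues of $B(b)$ are $b_0\pm|b'|$, so it is positive definite exactly when $b\in\mathcal C$. By Lemma \ref{le:polar}, almost every $x\in\R^N$ can be written uniquely as $x=B(b)y$ with $b\in\mathcal C$ and $y\in M$. For $\theta,y\in M$,
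\begin{equation}\label{near}
2b_0-2\ip{\theta}{B(b)y}=\ip{B(b)(\theta-y)}{\theta-y}.
\end{equation}
Hence $y$ is the unique maximizer of $\ip{\theta}{B(b)y}$ over $\theta\in M$. By \eqref{dens}, the m.l.e.\ is obtained from the decomposition
$$
S\triangleq X_1+\dots+X_n=B(b)\hat\theta.
$$

\begin{theo}\label{th:cliff}
Under \eqref{cliff}, the model \eqref{model} has the following properties for every $n\ge1$.
\begin{enumerate}
\item[(i)] The distribution of the loss curve depends only on $(k,N,\epsilon,n)$. It depends neither on $\theta$ nor on the choice of the matrices $P_i$.
\item[(ii)] For $\alpha=\pm1$, every estimator $\delta$ with values in $M$ satisfies
$$
\sup_{\theta\in M}E_\theta\bigl[\Da[\delta:\theta]\bigr]\ge\ED,
$$
where $\ED$ is the constant risk of the m.l.e.
\item[(iii)] Suppose that $\epsilon_1,\dots,\epsilon_k$ are positive and distinct, and let $O\subset M$ be nonempty, open and connected. A map $G:O\to M$ is divergence preserving if and only if it is the restriction of an orthogonal matrix that commutes with every $P_i$.
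\end{enumerate}
\end{theo}

\begin{proof}
(i) The density of $S$ is $\exp(\ip{\theta}{x}-n/2)\,w^{*n}(x)$. The convolution $w^{*n}$ is a finite mixture of densities of $N(0,B(c))$ with $c\in\mathcal C$, and the points $c$ and their weights depend only on $(k,\epsilon,n)$. The density of $N(0,B(c))$ is
$$
(2\pi)^{-N/2}(c_0^2-|c'|^2)^{-N/4}\exp\Bigl\{-\frac{c_0q_0(x)-\sum_{i\ge1}c_iq_i(x)}{2(c_0^2-|c'|^2)}\Bigr\}.
$$
Write $x=B(b)y$ and $r=(\ip{P_iy}{\theta})_{0\le i\le k}$. Then $q(x)$ is a function of $b$ by Lemma \ref{le:polar}, and $\ip{\theta}{x}=\ip{b}{r}$. So the density of $S$ with respect to $N(0,I)$ has the form
$$
e^{\ip{b}{r}}\,W(b),
$$
where $W$ depends only on $(k,N,\epsilon,n)$. By Lemma \ref{le:law}(b), the distribution of $(b,r)$ under $N(0,I)$ depends only on $(k,N)$. Therefore its distribution for $x=S$ depends only on $(k,N,\epsilon,n)$. By \eqref{div}, the loss curve is a function of $r$.

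(ii) See Appendix 2.

(iii) A commuting orthogonal matrix preserves $M$ and every $r_i$, so it is divergence preserving. Conversely, let $G$ be divergence preserving. The case $\alpha=-1$ of \eqref{div} shows that $G$ preserves inner products. The set $O$ spans $\R^N$, because a linear form vanishing on $O$ vanishes on $M$ by analyticity, and $M$ spans $\R^N$. Hence $G$ is the restriction of an orthogonal matrix.

Let $\tilde r_i\triangleq\ip{G^{t}P_iG\theta_1}{\theta_2}$. By \eqref{div},
$$
\sum_{i=1}^k\varphi(\tau\epsilon_i\tilde r_i)=\sum_{i=1}^k\varphi(\tau\epsilon_ir_i)\qquad\text{for all }\tau\le1/4\text{ and }\theta_1,\theta_2\in O.
$$
The Taylor coefficients of $\varphi$ of order at least two are all nonzero. Thus the lists $(\epsilon_i\tilde r_i)_{i\geq1}$ and $(\epsilon_ir_i)_{i\geq1}$ have the same power sums of every order at least two, and so they agree up to a permutation. In particular, for each $i\ge1$,
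$$
\prod_{j=1}^k(\epsilon_i\tilde r_i-\epsilon_jr_j)=0\quad\text{on }O\times O.
$$
The factors are analytic and $O\times O$ is connected, so one factor vanishes identically. Since $O$ spans $\R^N$, this gives $\epsilon_iG^tP_iG=\epsilon_jP_j$ for some $j$. Comparing operator norms, we get $\epsilon_i=\epsilon_j$. Hence $j=i$ and $G^tP_iG=P_i$.
\end{proof}

The proof of (i) also shows that $(\hat\theta,b)$ is sufficient and that $b$ is exactly ancillary, just as in a transformation model.

\subsection{A normal mean on a hypersurface of the sphere}
Now let $M$ be a smooth, compact, connected, embedded hypersurface without boundary in the unit sphere of $\R^{p+2}$, $p\ge1$, and consider
\begin{equation}\label{gauss}
X\sim N(\theta,I),\qquad\theta\in M.
\end{equation}
The m.l.e.\ is the point of $M$ nearest to the sample mean, which is almost surely unique. With $R\triangleq|\hat\theta-\theta|^2$,
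\begin{equation}\label{gaussdiv}
\Da[\hat\theta:\theta]=\frac{1-e^{-\tau R/2}}{\tau}=\sum_{j\ge1}\frac{(-\tau)^{j-1}}{2^jj!}R^j,
\end{equation}
where the series also covers $\tau=0$. We show in Appendix 2 that the risk has an asymptotic expansion
\begin{equation}\label{expan}
\ED(\theta)\sim\sum_{m\ge1}e_m(\theta,\alpha)\,n^{-m}.
\end{equation}
The terms $e_1$ and $e_2$ are those studied in \cite{Sheena}. The hypersurface is called \textit{isoparametric} if its principal curvatures in the sphere are constant.

\begin{theo}\label{th:iso}
For the model \eqref{gauss}, the following are equivalent.
\begin{enumerate}
\item[(a)] $e_m(\theta,\alpha)$ is constant in $\theta$ for all $m\le6p$ and all $\alpha$.
\item[(b)] $\ED(\theta)$ is constant in $\theta$ for all $n$ and all $\alpha$.
\item[(c)] The model is pivotal.
\item[(d)] $M$ is isoparametric.
\end{enumerate}
In that case the distribution of the loss curve depends only on $n$ and on the principal curvatures, counted with multiplicity.
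\end{theo}

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are clear. For (a)$\Rightarrow$(d)$\Rightarrow$(c), see Appendix 2. We do not claim that the order $6p$ is the least possible.

\begin{coro}
If $p\le13$, the model \eqref{gauss} has constant risk for all $n$ and $\alpha$ if and only if a group of orthogonal matrices acts transitively on $M$. For $p=14$ there is a pivotal model \eqref{gauss} whose divergence preserving bijections do not act transitively.
\end{coro}
\begin{proof}
By \eqref{gaussdiv}, the divergence preserving bijections are the restrictions of orthogonal matrices that preserve $M$. According to the classification completed in \cite{Miyaoka,Chi}, a closed connected isoparametric hypersurface of a sphere is either an orbit of a group of orthogonal matrices or one of the examples of \cite{FKM}. Those examples that are not orbits have $p\ge14$, and one with $p=14$ exists \cite{OT,FKM}. Now apply Theorem \ref{th:iso}.
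\end{proof}

\section{Examples}
We use the structure of the real algebra $\mathrm{Cl}_k$ generated by $k$ anticommuting elements with square $+1$ (see Chapter I of \cite{LM}):
$$
\mathrm{Cl}_5=M_2(\mathbb H)^{\oplus2},\quad \mathrm{Cl}_7=M_8(\mathbb C),\quad \mathrm{Cl}_9=M_{16}(\R)^{\oplus2},\quad \mathrm{Cl}_{10}=M_{32}(\R).
$$
Every module has an inner product for which the generators are symmetric.

\bigskip\noindent--\textit{Example 1}--

Take $k=10$ and the irreducible module $\R^{32}$, with $\epsilon_i=i/21$. Then $p=21$. The $P_i$ generate all $32\times32$ matrices, so the only orthogonal matrices commuting with them are $\pm I$.

For a smaller example, take $k=7$ and the irreducible module $\R^{16}=\mathbb C^8$, again with $\epsilon_i=i/21$. Then $p=8$, and the commuting orthogonal matrices form a circle.

\begin{coro}\label{co:rigid}
There is a pivotal curved exponential family on a compact connected manifold of dimension $21$ in which every divergence preserving map, defined on a connected open set, is $\theta\mapsto\theta$ or $\theta\mapsto-\theta$. For every $p\ge8$ there is a pivotal curved exponential family of dimension $p$ whose divergence preserving bijections have orbits of codimension seven.
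\end{coro}
\begin{proof}
The first assertion and the case $p=8$ follow from Theorem \ref{th:cliff}. For $p=8+d$, add an independent observation from $N(\eta,I)$, $\eta\in\R^d$. The quantity $1-\tau\Da$ is multiplicative over the two factors and $\KL$ is additive, so the product model is pivotal.

A divergence preserving bijection of $M\times\R^d$ preserves Euclidean distances, so it extends to a Euclidean isometry. It sends lines contained in $M\times\R^d$ to such lines, and these have directions in $\R^d$. Hence it is a product of two maps, and the factor acting on $M$ is divergence preserving. The orbits are therefore products of a circle and $\R^d$.
\end{proof}

\noindent--\textit{Example 2}--

Take $k=5$, $N=16$ and $\epsilon_i=i/21$, so that $p=10$. We choose the matrices in two ways.

First identify $\R^{16}$ with the $2\times2$ quaternion matrices $x$, with $|x|^2=\tr(xx^*)$. Let $P_1,\dots,P_5$ be left multiplication by
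$$
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&u\\ \bar u&0\end{pmatrix}\quad(u=1,\mathbf i,\mathbf j,\mathbf k).
$$
Then $M=\{x\mid xx^*=I/2\}$ is a copy of $Sp(2)$. Right multiplication by $Sp(2)$ commutes with the $P_i$, preserves $w$, and is transitive on $M$. This is a transformation model, to which Lemma 1 of \cite{Sheena} applies.

Second, take nine anticommuting symmetric involutions $P_1,\dots,P_9$ of $\R^{16}$, and keep the first five. The product $P_1\cdots P_5$ is an involution that anticommutes with $P_6$, so it has both eigenvalues $\pm1$. Hence each of the two irreducible modules of $\mathrm{Cl}_5$ occurs once. The commuting orthogonal matrices form $Sp(1)\times Sp(1)$, which has dimension six and cannot be transitive.

By \eqref{bundle} below, this second parameter space consists of the points $(u+v)/\sqrt2$, where $u$ and $v$ are unit vectors with $P_1u=u$, $P_1v=-v$ and $v\perp P_2u,\dots,P_5u$. The vectors $P_2u,\dots,P_9u$ are an orthonormal basis of the $-1$ eigenspace of $P_1$. So $v$ is a unit combination of $P_6u,\dots,P_9u$, and the space is diffeomorphic to $S^7\times S^3$.

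Since $\pi_6(Sp(2))=0$ and $\pi_6(S^7\times S^3)=\mathbb Z/12$, Theorem \ref{th:cliff} gives the following.

\begin{coro}\label{co:twins}
There are two pivotal curved exponential families of dimension ten whose loss curves have the same distribution for every $n$, such that one has a transitive group of symmetries and the other does not. Their parameter spaces are compact, connected and not homotopy equivalent.
\end{coro}

Taking $\epsilon=0$ instead, we see that the risk does not determine the topology even among the models $N(\theta,I)$ with a restricted mean.

\bigskip\noindent--\textit{Example 3}--

The last example consists of full exponential families. Identify $\R^2$ with $\mathbb C$. For a known constant $t\in[0,\pi/4]$, define the real bilinear map
$$
\beta_t(a,x)\triangleq(ax\cos t,\ a\bar x\sin t)\in\mathbb C^2=\R^4,\qquad a,x\in\mathbb C.
$$
It satisfies $|\beta_t(a,x)|=|a||x|$. Let $\mathcal P_t$ be the regression model
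$$
X\sim N(b,\sigma^2I_2),\qquad Y\mid X\sim N\bigl(c+\beta_t(a,X),I_4\bigr),
$$
with unknown $a,b\in\R^2$, $c\in\R^4$ and $\sigma>0$. Up to a function of the parameter, the log-density is
\begin{equation}\label{natural}
\ip{y}{\beta_t(a,x)}+\ip{\tilde b}{x}+\ip{c}{y}+\tfrac12s|x|^2-\tfrac12|y|^2,
\end{equation}
where $\tilde b=\sigma^{-2}b-\beta_t(a,\cdot)^*c$ and $s=-\sigma^{-2}-|a|^2$. The exponential of \eqref{natural} is integrable exactly when $s<-|a|^2$. So $\mathcal P_t$ is a regular exponential family of dimension nine.

\begin{theo}\label{th:deform}
For every $n\ge2$, the m.l.e.\ in $\mathcal P_t$ exists almost surely, and the distribution of its loss curve depends neither on the parameter nor on $t$. The models $\mathcal P_t$, $0\le t\le\pi/4$, are pairwise inequivalent.
\end{theo}

For the proof, see Appendix 2. Each $\mathcal P_t$ has a transitive group. We do not know whether a regular exponential family can be pivotal without one, or whether examples like those of Corollary \ref{co:rigid} exist for $p\le7$.

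\section{Appendix 1}
\subsection{Polar coordinates}
Assume \eqref{cliff}, and let $\mathcal J$ be the linear span of $P_0,\dots,P_k$. If $A,B\in\mathcal J$, then $AB+BA\in\mathcal J$, and hence $BAB\in\mathcal J$. If $B\in\mathcal J$ is positive definite, then $B^{-1}$ and $B^{1/2}$ lie in $\mathcal J$. The coefficients of all these matrices are computed from the relations \eqref{cliff} alone. Since $\tr(P_iP_j)=N\delta_{ij}$ for $0\le i,j\le k$,
\begin{equation}\label{trace}
\ip{Ax}{x}=N^{-1}\tr\bigl(A\,B(q(x))\bigr),\qquad A\in\mathcal J,\ x\in\R^N.
\end{equation}
In particular, $y\in M$ if and only if $\ip{Ay}{y}=N^{-1}\tr A$ for all $A\in\mathcal J$.

\begin{lemma}\label{le:polar}
$M$ is a compact connected analytic manifold of dimension $N-k-1$ that spans $\R^N$. The map $(b,y)\mapsto x=B(b)y$ is a diffeomorphism from $\mathcal C\times M$ onto an open set of full measure, and $B(q(x))=B(b)^2$.
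\end{lemma}
\begin{proof}
At $y\in M$ the vectors $P_0y,\dots,P_ky$ are orthonormal. So $M$ is a regular level set of $q$, and these vectors span its normal space. The eigenspaces $E_\pm$ of $P_1$ are exchanged by $P_2,\dots,P_k$ and have dimension $N/2$. Thus
\begin{equation}\label{bundle}
M=\bigl\{(u+v)/\sqrt2\ \big|\ u\in E_+,\ v\in E_-,\ |u|=|v|=1,\ v\perp P_2u,\dots,P_ku\bigr\}.
\end{equation}
This is a bundle of spheres of dimension $N/2-k\ge1$ over a connected sphere, so it is connected. Every unit $u$ and every unit $v$ occurs, and $v$ may be replaced by $-v$. Hence $M$ spans $\R^N$.

Let $B=B(b)$ and $x=By$ with $y\in M$. Then $\ip{Ax}{x}=N^{-1}\tr(AB^2)$ for $A\in\mathcal J$, so $B(q(x))=B^2$ and $q(x)\in\mathcal C$. Conversely, if $q(x)\in\mathcal C$, put $B=B(q(x))^{1/2}$ and $y=B^{-1}x$. Applying \eqref{trace} to $B^{-1}AB^{-1}$ gives $y\in M$. This is a smooth inverse.

Finally, $q(x)$ always lies in the closure of $\mathcal C$, because $B(0,e)$ is orthogonal for each unit $e\in\R^k$. So the complement of the image is the zero set of the nonzero polynomial $q_0^2-\sum_{i\ge1}q_i^2$.
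\end{proof}

Let $Z\sim N(0,I)$ and write $Z=B(b)y$. The pair $(b,y)$ has a positive continuous density on $\mathcal C\times M$. Hence the conditional distribution $\sigma_b$ of $y$ given $b$ can be taken to be continuous in $b$. At $b=(1,0)$ the differential of the polar map is an isometry, so $\sigma\triangleq\sigma_{(1,0)}$ is the normalized volume of $M$.

\begin{lemma}\label{le:law}
(a) For $\xi\in\R^N$ and $b\in\mathcal C$, the distribution of $\ip{\xi}{B(b)y}$ under $\sigma_b$ depends only on $(k,N,b,q(\xi))$.\\
(b) For $\theta\in M$ and $r=(\ip{P_iy}{\theta})_{0\le i\le k}$, the joint distribution of $(b,r)$ depends only on $(k,N)$.
\end{lemma}
\begin{proof}
(a) For $c\in\mathcal C$ and $s\in\R$,
$$
E\Bigl[e^{-\ip{c}{q(Z)}/2+\sqrt{-1}\,s\ip{\xi}{Z}}\Bigr]=\det(I+B(c))^{-1/2}\exp\Bigl\{-\frac{s^2}{2}\ip{(I+B(c))^{-1}\xi}{\xi}\Bigr\}.
$$
Since $(I+B(c))^{-1}\in\mathcal J$, the right-hand side is determined by $(c,s)$ and $(k,N,q(\xi))$. This transform determines the joint distribution of $(q(Z),\ip{\xi}{Z})$, and $b$ is a one-to-one function of $q(Z)$. So any two choices of the matrices and of $\xi$ with the same $(k,N,q(\xi))$ give the same distribution of $b$, and the same conditional distribution of $\ip{\xi}{Z}$ for almost every $b$. By continuity the latter holds for every $b$.

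(b) Fix $b\in\mathcal C$ and $c\in\R^{k+1}$, and apply (a) to $\xi=B(b)^{-1}B(c)\theta$. We have $\ip{\xi}{B(b)y}=\ip{c}{r}$. Moreover,
$$
q_i(\xi)=\ip{A_i\theta}{\theta},\qquad A_i\triangleq B(c)B(b)^{-1}P_iB(b)^{-1}B(c)\in\mathcal J.
$$
As $\theta\in M$, this is the coefficient of $P_0$ in $A_i$, which depends only on $b$ and $c$. So the conditional distribution of every linear combination $\ip{c}{r}$ given $b$ depends only on $(k,N,b,c)$. The Cram\'er--Wold theorem completes the proof.
\end{proof}

\subsection{Isoparametric hypersurfaces}\label{sec:munzner}
We quote the following results of M\"unzner \cite{Munzner}; see also Chapter 3 of \cite{CR}. Let $M$ be a closed connected isoparametric hypersurface of the unit sphere of $\R^{p+2}$. Let $\nu$ be its unit normal in the sphere and $\kappa_1,\dots,\kappa_p$ its principal curvatures. Suppose that these take $g$ distinct values.

The largest value is $\cot t_0$ with $0<t_0<\pi/g$. There is a homogeneous polynomial $F$ of degree $g$ with
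\begin{equation}\label{CM}
|\nabla F|^2=g^2|x|^{2g-2},\qquad\Delta F=\gamma|x|^{g-2},
\end{equation}
where the constant $\gamma$ is determined by $g$ and the multiplicities. The map
\begin{equation}\label{tube}
(t,y)\mapsto x=y\cos t+\nu(y)\sin t
\end{equation}
is a diffeomorphism from $(t_0-\pi/g,\,t_0)\times M$ onto the subset $\{|F|<1\}$ of the sphere, which has full measure, and $F(x)=\cos g(t_0-t)$. The Jacobian of \eqref{tube} is $\prod_i(\cos t-\kappa_i\sin t)$, which does not depend on $y$.

\section{Appendix 2 --Remaining Proofs--}
\subsection{Proof of Theorem \ref{th:cliff}(ii)}
The risk of the m.l.e.\ is constant, so it suffices to show that the m.l.e.\ is a Bayes estimator for the prior $\sigma$. Put
$$
\Phi(x)\triangleq\int_Me^{\ip{x}{\theta}}\sigma(d\theta).
$$
The loss is $1-\ip{\delta}{\theta}$ and the posterior mean is $\nabla\Phi(S)/\Phi(S)$. So a Bayes estimator is a maximizer of $\ip{\delta}{\nabla\Phi(S)}$ over $\delta\in M$.

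By Lemma \ref{le:law}(a), $\Phi(x)$ depends only on $q(x)=(q_0,q')$. For a unit vector $e\in\R^k$, the orthogonal matrix $P_e\triangleq B(0,e)$ satisfies
$$
q(P_ex)=\bigl(q_0,\ 2\ip{e}{q'}e-q'\bigr).
$$
Thus $\pm P_e$ preserve $M$, $\sigma$ and $\Phi$. A suitable $e$ sends $q'$ to any given vector of the same length. Hence $\Phi$ depends only on $(q_0,|q'|)$.

Almost surely $S=B(b)y$ with $b\in\mathcal C$ and $b'\ne0$. Put $e=b'/|b'|$ and $y_\pm=(y\pm P_ey)/2$. These are orthogonal nonzero vectors, and
$$
S=\lambda_+y_++\lambda_-y_-,\qquad\lambda_\pm=b_0\pm|b'|>0.
$$
The gradients of $q_0$ and $|q'|$ at $S$ are $2S$ and $2P_eS$, which are linearly independent. Therefore $\nabla\Phi(S)=c_+y_++c_-y_-$ for some numbers $c_\pm$.

The function $(\lambda_+,\lambda_-)\mapsto\Phi(\lambda_+y_++\lambda_-y_-)$ is even in each variable, by invariance under $\pm P_e$. It is strictly convex because $M$ spans $\R^N$. So its partial derivatives are positive when $\lambda_\pm>0$, which means $c_\pm>0$. Consequently
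$$
\nabla\Phi(S)=\Bigl(c_+\frac{I+P_e}{2}+c_-\frac{I-P_e}{2}\Bigr)y,
$$
where the matrix is a positive definite element of $\mathcal J$. By \eqref{near}, the maximizer is $y=\hat\theta$. \qed

\subsection{Proof of \eqref{expan} and Theorem \ref{th:iso}}
-\textit{ Proof of \eqref{expan}}-\\
Fix $\theta\in M$, and let $\mathrm{II}$ be the second fundamental form of $M$ in $\R^{p+2}$ at $\theta$. By the Morse lemma, $M$ has coordinates $v\in\R^p$ near $\theta$ with $|y-\theta|^2=|v|^2$. Their differential at $\theta$ is an isometry.

For $x$ near $\theta$, let $y$ be the nearest point of $M$ and let $v$ be its coordinates. Let $z\in\R^2$ be the component of $x-\theta$ normal to $M$ at $y$, written in a smooth orthonormal frame. Then $(v,z)$ are coordinates near $\theta$, and $dx=J(v,z)\,dv\,dz$ with $J$ smooth and $J(0,0)=1$. Since $x-y$ is normal at $y$, the vectors $x-\theta$ and $y-\theta$ have the same tangential component there. Hence
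$$
|x-\theta|^2=|z|^2+|v|^2-h(v),\qquad h(v)=\tfrac14|\mathrm{II}(v,v)|^2+O(|v|^5),
$$
where $h(v)$ is the squared length of the normal component of $y-\theta$ at $y$. Up to an exponentially small error, for $j\ge0$,
$$
E_\theta[R^j]=\Bigl(\frac n{2\pi}\Bigr)^{(p+2)/2}\int|v|^{2j}e^{-n(|v|^2+|z|^2)/2}\,e^{nh(v)/2}J(v,z)\,dv\,dz,
$$
the integral being taken over a small neighborhood of the origin.

Substitute $(v,z)=n^{-1/2}(V,Z)$ and expand $e^{nh/2}J$ as $\sum_in^{-i/2}Q_i(V,Z)$. A Taylor term of $h$ of degree $d\ge4$ comes with the factor $n^{-(d-2)/2}$, and one of $J$ of degree $d\ge1$ comes with $n^{-d/2}$. So $Q_i$ is a polynomial of degree at most $2i$, with the parity of $i$. Only the quartic term of $h$ contributes to degree $2i$. Thus the part of $Q_{2l}$ of degree $4l$ is $(|\mathrm{II}(V,V)|^2/8)^l/l!$.

Let $(V,Z)$ now be standard normal, and put $\bar Q_l(|V|^2)\triangleq E[Q_{2l}(V,Z)\mid|V|]$. Laplace's method gives
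\begin{equation}\label{moments}
E_\theta[R^j]\sim\sum_{l\ge0}c_{jl}(\theta)\,n^{-j-l},\qquad c_{jl}(\theta)=E\bigl[|V|^{2j}\bar Q_l(|V|^2)\bigr].
\end{equation}
Here $\bar Q_l$ is a polynomial of degree at most $2l$, and its coefficient of degree $2l$ is
\begin{equation}\label{top}
\frac1{8^ll!}\,E\bigl[|\mathrm{II}(u,u)|^{2l}\bigr],
\end{equation}
where $u$ is a uniform unit tangent vector at $\theta$. Since $R\le4$ and $E_\theta[R^j]=O(n^{-j})$, we may insert \eqref{moments} into \eqref{gaussdiv}. This gives \eqref{expan} with
\begin{equation}\label{em}
e_m(\theta,\alpha)=\sum_{j=1}^m\frac{(-\tau)^{j-1}}{2^jj!}\,c_{j,m-j}(\theta).
\end{equation}

\medskip\noindent
-\textit{ Proof of (a)$\Rightarrow$(d)}-\\
By (a) and \eqref{em}, $c_{jl}$ is constant whenever $j\ge1$ and $j+l\le6p$. Also $c_{0l}=0$ for $l\ge1$. Let $1\le l\le2p$. The numbers $c_{0l},\dots,c_{2l,l}$ are then constant. They determine $\bar Q_l$, because the moment matrix of the $\chi^2_p$ distribution is positive definite. So \eqref{top} is constant in $\theta$.

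Let $\kappa=(\kappa_1\le\dots\le\kappa_p)$ be the principal curvatures in the sphere for a continuous unit normal, which exists since $M$ is closed and embedded. In a basis of principal directions,
$$
|\mathrm{II}(u,u)|^2=1+\Bigl(\sum_i\kappa_iu_i^2\Bigr)^2.
$$
By induction on $l$, it follows that the homogeneous polynomials
$$
H_l(\kappa)\triangleq E\Bigl[\Bigl(\sum_i\kappa_iV_i^2\Bigr)^{2l}\Bigr],\qquad1\le l\le2p,
$$
take constant values along $M$.

We claim that their only common zero in $\mathbb C^p$ is $\kappa=0$. Put $A_\pm(t)\triangleq\prod_i(1\mp t\kappa_i)$. As formal power series,
$$
U_\pm\triangleq A_\pm^{-1/2}=\sum_{j\ge0}\frac{(\pm t)^j}{2^jj!}\,E\Bigl[\Bigl(\sum_i\kappa_iV_i^2\Bigr)^j\Bigr].
$$
At a common zero we have $U_++U_-=2+O(t^{4p+2})$. Therefore the polynomial
$$
(A_++A_--4A_+A_-)^2-4A_+A_-=A_+^2A_-^2\bigl\{(U_++U_-)^2-4\bigr\}\bigl\{(U_+-U_-)^2-4\bigr\}
$$
is divisible by $t^{4p+2}$. If exactly $d\ge1$ of the $\kappa_i$ are nonzero, the left-hand side has degree exactly $4d\le4p$. This is impossible, and the claim follows.

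Every fiber of $(H_1,\dots,H_{2p})$ in $\mathbb C^p$ is therefore finite. Indeed, an infinite complex algebraic set contains a sequence with $|\kappa|\to\infty$, and a limit point of $\kappa/|\kappa|$ would be a nonzero common zero. The continuous function $\kappa$ on the connected manifold $M$ thus takes finitely many values, and so it is constant.

\medskip\noindent
-\textit{ Proof of (d)$\Rightarrow$(c) and of the last assertion}-\\
We use Section \ref{sec:munzner}. Call a quantity \textit{determined} if it depends only on $n$ and the principal curvatures. Then $p,g,\gamma,t_0$ are determined, and so is $F(\theta)=\cos gt_0$.

By \eqref{CM}, the Laplacian of the sphere acts on functions of $F$ by
$$
\phi(F)\mapsto g^2(1-F^2)\phi''(F)+\bigl(\gamma-g(g+p)F\bigr)\phi'(F).
$$
On polynomials this operator is triangular, with distinct diagonal entries $-gj(gj+p)$. So for each $j$ there is a determined monic polynomial $\phi_j$ of degree $j$ such that $\phi_j(F)$ is a spherical harmonic of degree $gj$. For $x$ uniform on the sphere, the Funk--Hecke formula gives
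$$
E\bigl[\ip{\theta}{x}^i\phi_j(F(x))\bigr]=\lambda_{ij}\,\phi_j(F(\theta)),
$$
where $\lambda_{ij}$ depends only on $(i,gj,p)$. Hence the joint distribution of $(F(x),\ip{\theta}{x})$ is determined.

In the coordinates \eqref{tube}, $t$ is a one-to-one function of $F(x)$, and $y$ is uniform on $M$ and independent of $t$. So the moments
$$
E\bigl[(\ip{\theta}{y}\cos t+\ip{\theta}{\nu(y)}\sin t)^i\bigr],
$$
taken over $y$, are determined for almost every $t$ in an interval, and by continuity for every such $t$. It follows that all mixed moments of the bounded pair $(\ip{\theta}{y},\ip{\theta}{\nu(y)})$ are determined, and hence so is its distribution.

The function $g^{-1}\arccos F$ on the sphere has a gradient of length one where $|F|<1$, so it is $1$-Lipschitz. It equals $t_0-t$ at $x$ and $t_0$ on $M$. Thus the spherical distance from $x$ to $M$ is at least $|t|$, and $y$ is a nearest point.

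Write the sample mean as $\rho\,(y\cos t+\nu(y)\sin t)$ with $\rho>0$. Then $\hat\theta=y$ almost surely. With respect to $d\rho\,dt$ and the normalized volume of $M$, the density of $(\rho,t,y)$ is proportional to
$$
\rho^{p+1}\prod_i(\cos t-\kappa_i\sin t)\,\exp\Bigl\{-\frac{n\rho^2}2+n\rho\bigl(\ip{\theta}{y}\cos t+\ip{\theta}{\nu(y)}\sin t\bigr)\Bigr\}.
$$
This involves $y$ only through the pair above. So the distribution of $R=2-2\ip{\theta}{y}$ is determined, and by \eqref{gaussdiv} so is that of the loss curve. \qed

\subsection{Proof of Theorem \ref{th:deform}}
-\textit{ Distribution of the loss curve}-\\
The transformations $(x,y)\mapsto(b+\sigma x,\ y+c+\beta_t(a,x))$ form a group that acts transitively on $\mathcal P_t$. The m.l.e.\ is equivariant and the divergences are invariant. So we may assume that the true parameter is $\theta_0$, given by $a=b=c=0$ and $\sigma=1$.

Let $\bar X$ and $\bar Y$ be the sample means, and put $W\triangleq\sum_i|X_i-\bar X|^2$, which is almost surely positive for $n\ge2$. Then $\hat b=\bar X$ and $\hat\sigma^2=W/(2n)$. Write the regression function as $c^*+\beta_t(a,x-\bar X)$. Since
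$$
\sum_i|c^*+\beta_t(a,X_i-\bar X)|^2=n|c^*|^2+W|a|^2,
$$
the least squares estimators exist and are unique. Given the $X_i$, they are independent, with
$$
\hat c^*=\bar Y\sim N(0,I_4/n),\qquad\hat a\sim N(0,I_2/W).
$$

Integrating first over $y$, we see that the loss curve is a fixed functional of $\bar X$, $W$ and the function
$$
x\mapsto|\bar Y+\beta_t(\hat a,x-\bar X)|^2.
$$
Choose an orthogonal $4\times4$ matrix $U$, measurably in $\hat a$, such that $U\beta_t(\hat a,x)=|\hat a|(x,0)$ for all $x$. The function above equals
$$
x\mapsto\bigl|U\bar Y+|\hat a|(x-\bar X,0)\bigr|^2.
$$
The vector $U\bar Y$ is $N(0,I_4/n)$ and independent of $(\bar X,W,\hat a)$. So the joint distribution of $(\bar X,W,\hat a,U\bar Y)$ does not involve $t$, and neither does that of the loss curve.

\medskip\noindent
-\textit{ Inequivalence}-\\
Let $G:\mathcal P_t\to\mathcal P_{t'}$ be a divergence preserving bijection. In natural parameters $\eta$, with cumulant function $\psi$,
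$$
\KL[\eta_1:\eta]=\psi(\eta)-\psi(\eta_1)-\ip{\nabla\psi(\eta_1)}{\eta-\eta_1}.
$$
The differences $\KL[\eta_1:\cdot\,]-\KL[\eta_2:\cdot\,]$, together with the constants, span the affine functions of $\eta$. Hence $G$ is affine. After composing it with a symmetry, we may assume that it sends $\theta_0$ to $\theta_0$. Its linear part then preserves the second and third derivatives of $\psi$ at $\theta_0$.

By \eqref{natural}, in suitable linear coordinates $(a,b,c,s)$ on the tangent space, these derivatives are the cumulants of
$$
2^{-1/2}\ip{Y}{\beta_t(a,X)}+\ip{b}{X}+\ip{c}{Y}+\tfrac12s|X|^2,\qquad(X,Y)\sim N(0,I_6).
$$
For standard normal $Z$ and symmetric $A$, the variable $\ip{AZ}{Z}+\ip{v}{Z}$ has variance $2\tr A^2+|v|^2$ and third cumulant $8\tr A^3+6\ip{Av}{v}$. In our case the variance is $|a|^2+|b|^2+|c|^2+s^2$, and the third cumulant is
$$
T_t=2s^3+3s(|a|^2+|b|^2)+3\sqrt2\,\ip{c}{\beta_t(a,b)}.
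$$
So some orthogonal map of $\R^9$ carries $T_t$ to $T_{t'}$.

The Laplacian of $T_t$ is $36s$, so this map preserves $s$. It then preserves $\partial T_t/\partial s=6s^2+3(|a|^2+|b|^2)$, and hence the $(a,b)$-space and the $c$-space. Thus it carries $\ip{c}{\beta_t(a,b)}$ to $\ip{c}{\beta_{t'}(a,b)}$. The squared Hilbert--Schmidt norm of the Hessian of $\ip{c}{\beta_t(a,b)}$ in the variables $(a,b)$ is
$$
4\bigl(|c_1|^2\cos^2t+|c_2|^2\sin^2t\bigr),\qquad c=(c_1,c_2)\in\mathbb C^2.
$$
The eigenvalues of this quadratic form must be the same for $t$ and $t'$. Since both lie in $[0,\pi/4]$, we get $t=t'$. \qed

\end{document}
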